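# How Far Can the Parti-Game Algorithm Be Sped Up?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the parti-game algorithm can replan in time sublinear in its number n of cells. We consider cells with bounded aspect ratio and a bounded number of neighbors, and ignore factors polylogarithmic in the resolution. In two dimensions, we give a deterministic algorithm that handles every new action outcome and every cell split in Õ(n^{4/5}) worst-case time. It maintains the solvable cells and a plan that is guaranteed to reach the goal but need not have minimal cost. Under the Orthogonal Vectors hypothesis, we show that no polynomial worst-case speedup over search from scratch is possible for cost-minimal plans in two dimensions, or for solvability in three dimensions.

## 1 Introduction

Likhachev and Koenig [1] found that the parti-game algorithm [2] spends most of its run time on minimax searches. Their incremental algorithm, Minimax LPA*, made it about ten times faster in two-dimensional experiments. They also identified two expensive situations: proving that no plan exists, and refining the discretization, after which they start over. A search from scratch takes near-linear time [3], and Minimax LPA* has no better worst-case bound. We study which replanning tasks admit a polynomially better one. The table shows our results on the time per update for bounded numbers of neighbors. The lower bounds assume the Orthogonal Vectors hypothesis and worst-case update sequences.

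| | Solvability and a guaranteed plan | Cost-minimal plan |
|---|---|---|
| Two dimensions | Õ(n^{4/5}) (Theorem 2) | no Õ(n^{1−ε}) (Theorem 3) |
| Three dimensions | no Õ(n^{1−ε}) (Theorem 4) | no Õ(n^{1−ε}) (Theorem 4) |

To our knowledge, Theorem 2 is the first sublinear worst-case bound for replanning in two-dimensional nondeterministic domains, even on uniform grids. Earlier bounds depend on the number of values that change [4] or are linear per update [5]. Sublinear bounds are known for deterministic planar domains, both for reachability [6, 7, 8] and for distances, which can be maintained in Õ(n^{2/3}) amortized time [9]. We borrow their strategy of dividing the domain into preprocessed pieces. Their summaries of pieces do not apply here, because a cell can depend on many boundary cells at once. We instead work with intervals of the boundary, an idea from the evaluation of acyclic planar monotone circuits [10, 11]. Our main tool evaluates a cyclic piece with arbitrary outcome sets online, in time near-linear in its boundary.

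Together with [9], Theorem 3 conditionally separates minimax replanning from deterministic replanning in the plane. Abboud and Dahlgaard [12] gave an n^{1/2−o(1)} lower bound for planar distances under the APSP hypothesis, whose refutation has since been announced [13]. A near-linear conditional bound is known for the planar diameter [14], which involves all pairs of states. Ours concerns a single state. Theorem 4 is a simple layout of the known hard problem of dynamic DNF evaluation [15], included to complete the table.

## 2 Parti-Game Algorithm

The domain is a box with integer sides of length at most N. It is partitioned into n *cells*, which are boxes with integer corners and aspect ratio at most two. Two cells are *neighbors* if they share a border segment of positive length (positive area in three dimensions). The *goal* is the cell that contains a fixed goal point.

We assume throughout that every cell has at most Δ neighbors, for a constant Δ. The parti-game algorithm does not enforce this by itself, but it holds if the partition is kept balanced by additional splits, as is usual for quadtrees [16]. Our lower bounds hold for Δ = 16. The notation Õ hides powers of log N (in Section 3, of the logarithm of the network size).

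A cell has one *action* per neighbor. Each action has a nonempty set of *outcomes*, initially only the intended neighbor. An action is *blocked* if the cell itself is among its outcomes. There are two kinds of updates:

- An *observation* adds an outcome, either a neighbor or the cell itself, to an action.
- A *split* halves a cell perpendicular to a longest axis. The actions from and toward the halves start with only their intended outcomes. Our upper bound allows arbitrary new outcome sets at the halves and their neighbors.

As in [1], the cost c(s,s′) of moving to a neighbor is the L∞ distance between the centers, and c(s,s) = ∞. (The rounding of centers in [1] has no effect on the proof of Theorem 3, where all sides are even.) The *minimax goal distance* is zero at the goal and otherwise satisfies

gd(s) = min over actions of s of max over outcomes s′ of (c(s,s′) + gd(s′)).

A cell is *solvable* if gd(s) < ∞. Equivalently, the solvable cells form the smallest set that contains the goal and every cell with an action whose outcomes all lie in the set. A *guaranteed plan* assigns actions to the solvable cells so that every execution reaches the goal. A *border cell* is a cell with a neighbor of the opposite solvability.

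The parti-game algorithm follows a plan until it reaches the goal or makes an observation. If its current cell becomes unsolvable, it splits the border cells. Any guaranteed plan supports this loop. The version in [1] uses cost-minimal plans, which choose actions that attain gd(s).

The *Orthogonal Vectors (OV) problem* asks whether two sets of m vectors in {0,1}^D contain an orthogonal pair, one vector from each. The *OV hypothesis* states that it cannot be solved in time m^{2−ε}·poly(D) for any ε > 0. It follows from the Strong Exponential Time Hypothesis [17].

## 3 Arc Propagation

Arc Propagation determines how solvability spreads through one piece of a two-dimensional domain without visiting the interior of the piece.

### 3.1 Notation

A *network* is a graph of maximum degree Δ drawn without crossings in a closed disk. It has k *terminals*, numbered clockwise on the boundary circle, and r *inner vertices*. Every terminal has exactly one neighbor, which is inner. Every inner vertex has at most Δ *outcome sets*, which are nonempty sets of its neighbors.

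A vertex set X *enables* an inner vertex u ∉ X if it contains an outcome set of u. It is *closed* if it enables no vertex. For a set T of terminals, cl(T) is the smallest closed superset of T. It is obtained by adding enabled vertices one at a time. T *hits* a terminal t if the neighbor of t lies in cl(T). We use two facts repeatedly.

**(F1)** Every vertex of cl(T) \ cl(T′) is joined to a terminal of T \ T′ by a path inside cl(T) \ cl(T′).

Indeed, an inner vertex of this set entered cl(T) through an outcome set of earlier vertices, and one of these lies outside the closed set cl(T′). The case T′ = ∅ shows that every vertex of cl(T) is joined to T inside cl(T).

**(F2)** Two paths share a vertex if their endpoints are four terminals that alternate around the circle.

An *arc* is a nonempty set of cyclically consecutive terminals. Two disjoint arcs *touch* if the graph distance between their closures is at most two. They are *separated* if it is at least two. A *contact* of two arcs is a vertex with neighbors in both closures.

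A *family* 𝓕 is a set of disjoint arcs. A terminal is *free* in 𝓕 if it lies in none of them. The family is *separated* if its arcs are pairwise separated. In that case, contacts lie in none of the closures. It is *quiet* if it is separated and the union of the closures of its arcs is closed. Subfamilies of quiet families are quiet. Two arcs are *linked* in 𝓕 if a path inside cl(⋃𝓕) joins a terminal of one to a terminal of the other.

**(F3)** If two touching pairs of arcs of a separated family alternate around the circle, then each pair has exactly one contact, and it is the same vertex.

To see this, choose any contact for each pair and extend it by (F1) to a path between the two arcs. The paths meet by (F2), and they can meet only at the contacts.

### 3.2 Tables and Search Trees

**Lemma 1** *After O(k²r + k⁴) preprocessing, each of the following takes constant time:*

*(a) deciding whether a vertex lies in the closure of an arc;*

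*(b) deciding whether two disjoint arcs touch;*

*(c) given a quiet family 𝓦 of O(1) arcs and an arc I disjoint from them, either confirming that 𝓦 ∪ {I} is quiet or finding an arc linked to I in it.*

*Proof.* For each terminal a, add the terminals a, a+1, … one at a time, and close the set after each addition. Record the length ℓ_a(v) of the arc at the moment when vertex v enters. This takes O(kr) time overall and gives (a).

During this process, make each entering inner vertex the child of a neighbor that entered earlier. The result is a plane forest rooted at the terminals. Walk around its trees in the order of their roots and number the edge ends as they are passed. For a vertex u, let w be its first neighbor to enter, if any. Let rank_a(u) be the number of the end at w of the edge wu.

Now fix the first terminals a and a′ of two arcs and vary their lengths (ℓ,ℓ′). Consider whether a vertex u lies in both closures, lies in one and has a neighbor in the other, is a contact, or is enabled by the union. Each property depends only on how ℓ and ℓ′ compare with the values of ℓ_a and ℓ_{a′} at u and its neighbors. It therefore holds on O(1) rectangles of pairs (ℓ,ℓ′). Two-dimensional prefix sums then determine, for all lengths in O(r + k²) time, whether the arcs touch, are separated, and are quiet. A vertex is a contact on a quadrant of pairs. Prefix minima and maxima therefore give the contacts of smallest and largest rank_a, which we call *extreme*. Doing this for all a and a′ takes the stated time and gives (b).

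Suppose that {I,J,K} is separated, I starts at a, and u has neighbors in all three closures. We claim that u is an extreme contact of (I,J). Contract the forest on cl(I), together with the part of the circle spanned by I, to a boundary point α. Contract J in the same way to β. The contacts give internally disjoint paths of length two from α to β, ordered by rank. A contact that is not extreme lies between the two extreme paths, which cut it off from K. But (F1) joins u to K through cl(K), which avoids both paths. This proves the claim.

For (c), first test every pair {I,J} with J ∈ 𝓦. If one is not quiet, then the two closures meet, are adjacent, or enable a common neighbor. Thus I and J are linked. Otherwise 𝓦 ∪ {I} is separated. A vertex enabled by the union of its closures must then have neighbors in cl(I) and in at least two other closures, so it is an extreme contact of some pair (I,J). We test these O(1) vertices using (a). If one is enabled, it links I and J. If none is, the family is quiet. ∎

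The next lemma finds the arcs that touch a given arc without testing all of them. Its data structure is a lower-envelope tree in the style of [18]. The tie-breaking is related to that for single-crossing preferences [19].

**Lemma 2** *After Õ(k³) further preprocessing, any separated family can be stored so that insertions and deletions take Õ(1) time, as does the following query: given disjoint arcs A and G, find the first or last stored arc inside G that touches A. The same holds for a stored set of terminals and the relation "A hits t".*

*Proof.* Fix a dyadic interval ρ of terminal numbers and order its complement clockwise. For a in the complement and an arc J ⊆ ρ, let b_a(J) be the first b ≥ a in the complement such that [a,b] touches J, or ∞. Let J precede J′ in ρ, and let their closures be disjoint. We claim that there are no a < a′ with

b_a(J) < b_a(J′) and b_{a′}(J′) < b_{a′}(J).

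Otherwise A = [a, b_a(J)] touches J but not J′, and A′ = [a′, b_{a′}(J′)] touches J′ but not J. Neither contains the other, so A \ A′ precedes A′ \ A. A vertex of cl(A) within distance two of cl(J) is not in cl(A′). By (F1), there is a path from A \ A′ to J that uses only cl(A) \ cl(A′), then at most one vertex within distance one of both cl(A) and cl(J), and then cl(J). There is a corresponding path from A′ \ A to J′. The paths meet by (F2). Their first parts are disjoint, and so are their last parts. Any other intersection makes A touch J′ or A′ touch J, a contradiction. For stored terminals, the same argument applies without the middle vertex and with the terminal itself as the last part.

List all arcs inside ρ by decreasing first terminal. For each a in increasing order, stably sort the list by b_a and record the positions. This takes Õ(k|ρ|²) time, and Õ(k³) over all ρ. By the claim, the relative order of J and J′ changes at most once as a grows, and only in favor of J.

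Keep the stored arcs inside ρ at the leaves of a binary tree of depth O(log k), ordered by position, with only nonempty nodes represented. At any node, once the best arc for a lies in the left subtree, this remains true for all larger a. Each node stores the value of a at which this switch occurs. One descent then finds the best arc for a given a, and [a,b] touches some stored arc in ρ iff it touches that one. After an update, we recompute the switches on one leaf-to-root path by binary search.

An arc lies inside O(log k) dyadic intervals. A range G is a union of O(log k) dyadic intervals, and the O(log k) stored arcs that straddle their ends can be tested directly. Thus we can decide in Õ(1) time whether G contains a stored arc that touches A. Binary search on one end of G finds the first or last one. ∎

### 3.3 Algorithm

Terminals are *activated* one at a time. Let T be the set of active terminals. After each activation, Arc Propagation must report the inactive terminals that T hits for the first time.

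It maintains a collection of families, initially only the empty family, with three properties.

- *Invariant 1.* Every inactive terminal is free in exactly one family, and every active terminal in none.
- *Invariant 2.* If t is free in 𝓕 and Y is any set of terminals without t, then T ∪ Y hits t iff (⋃𝓕) ∪ Y hits t.
- *Invariant 3.* Every family is quiet.

The arcs of a family can contain inactive terminals. The following lemma shows when it is harmless to treat them as active.

**Lemma 3** *Let X be a set of terminals, and let a path inside cl(X) join terminals p and q. Let F be the set of terminals strictly between p and q on one side, and let t ∉ X lie on the other side. Then X hits t iff X ∪ F hits t.*

*Proof.* Otherwise (F1) gives a path from t to F that avoids cl(X), contradicting (F2). ∎

Let I be an arc such that every arc of 𝓕 lies inside or outside I. We write 𝓕[I] for the family that consists of I and the arcs of 𝓕 outside I. Figure 1 shows the algorithm, and curly braces refer to its lines. The family 𝓕 stays unchanged until Resolve() has finished.

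```
procedure Inspect(I, J)
{01} W = J and the Δ nearest arcs on each side of J (as many as exist)
         among the arcs of 𝓕 outside I that touch I;
{02} if W ∪ {I} is not quiet, end Scan() and return an arc of W linked to I;

procedure Scan(I)
{03} G = the complement of I;
{04} repeat, reading G alternately clockwise and counterclockwise:
{05}   J = the first arc of 𝓕 in G that touches I; if none, return QUIET;
{06}   if some arc A of 𝓕 inside I touches J
{07}     then J' = the last arc of 𝓕 in G that touches A; else J' = J;
{08}   Inspect(I, J); Inspect(I, J');
{09}   remove from G everything up to and including J';

procedure Resolve(I)
{10} if I is the whole circle or Scan(I) returns QUIET, return the list (I);
{11} let K be the arc returned, and G1, G2 the two gaps between I and K;
{12} return Resolve(complement of G1) followed by Resolve(complement of G2);

procedure Activate(t)
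{13} 𝓕 = the family in which t is free;
{14} replace 𝓕 by the families 𝓕[I] for all I in Resolve({t});
{15} for each such I, report the unreported free terminals of 𝓕[I] that I hits;
```

Figure 1: Arc Propagation

Scan() skips the arcs strictly between J and J′ {09}. This keeps a growing arc from being compared again and again with the same neighbors.

**Lemma 4** *If 𝓕 is quiet and Scan(I) returns QUIET, then 𝓕[I] is quiet.*

*Proof.* Every arc outside I that touches I is either inspected {08} or skipped. Inspected arcs are separated from I. Consider an arc K that is skipped between J and J′ because of A. Let v and v′ be contacts of A with J and J′, and let

B = cl(J) ∪ {v} ∪ cl(A) ∪ {v′} ∪ cl(J′).

The set cl(K) avoids B because 𝓕 is separated. The set cl(I) \ cl(A) avoids B because I is separated from J and J′. Moreover, B contains a path from A to J and one from A to J′. By (F2), every path from K to I \ A meets one of these two. Hence, by (F1), cl(K) and cl(I) \ cl(A) have distance at least two, and all their common neighbors lie in B. In particular, K is separated from I. Thus 𝓕[I] is separated.

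Let X₀ and X be the unions of the closures for 𝓕 and 𝓕[I], so X₀ ⊆ X. Suppose that X enables u. Both X₀ and cl(I) are closed. Therefore u has a neighbor in cl(I) \ X₀ and a neighbor in cl(K) for some arc K outside I. If K was skipped, then u ∈ B \ X ⊆ {v,v′}. In either case, u is adjacent to the closure of an inspected arc.

At most Δ arcs outside I have closures adjacent to u. They are consecutive among the arcs that touch I, because by (F3) an arc between two of them can touch I only at u. They therefore all belong to one set W in {01}. Then W ∪ {I} is not quiet, and Scan() would have ended at {02}. ∎

**Theorem 1** *A network can be preprocessed in Õ(k²r + k⁴) time so that Arc Propagation correctly processes any sequence of activations online in Õ(k) total time. The preprocessing can be reused for any number of sequences.*

*Proof.* **Correctness.** Replacing 𝓕 by 𝓕[{t}] preserves Invariants 1 and 2, because all other families already cover t. A *fork* {11–12} distributes the free terminals between two families. It preserves Invariant 2 by Lemma 3, applied to the path that links I and K. Invariant 3 holds afterwards by Lemma 4. Thus T hits a free terminal iff a single arc of its family does. The terminal is reported in {15} when the first such arc is created.

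**Implementation.** Each family stores its arcs and its unreported free terminals as in Lemma 2. It also keeps its arcs and free terminals in a balanced tree that supports range counting. One iteration of Scan() then takes Õ(1) time by Lemmas 1 and 2, and so does one report.

The *size* of a family is its number of arcs plus its number of free terminals. The initial size is k, and adding {t} does not change a size. A fork divides a size s into s₁ + s₂ = s with s₁,s₂ ≥ 1. There are therefore fewer than k forks, and the usual halving argument gives

Σ_forks min(s₁,s₂) ≤ k log₂ k. (1)

For an activation, let δ be the size of 𝓕 minus the size of the largest resulting family. Following the larger part at every fork shows that δ is at most the contribution of this activation to (1). Hence Σδ ≤ k log₂ k. The largest family inherits the data structures of 𝓕, and the others are built by insertions. This takes Õ(δ+1) time. It remains to count the iterations of Scan().

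**Scans that lead to a fork.** If a scan ends in iteration h, each gap between I and K contains at least ⌊(h−1)/2⌋ − Δ arcs, because the scan works from both ends. Thus h = O(min(s₁,s₂)), and (1) bounds the total.

**Scans that return QUIET.** For the families other than the largest, these take O(δ) iterations together. Let 𝓕[I] be the largest, and let 𝓐 and 𝓑 be the arcs of 𝓕 inside and outside I. Then |𝓐| ≤ δ. Each A ∈ 𝓐 is used in {07} at most once, since afterwards no arc in G touches it. Every other complete iteration finds an arc of 𝓑 that touches I but no arc of 𝓐. Let ν be the number of such iterations.

We bound Σν with the potential Φ, the number of touching pairs of arcs within families. In a quiet family, a touching pair alternates with at most Δ² others by (F3). The touching pairs thus split into Δ²+1 outerplanar graphs, so a quiet family of s arcs has O(s) of them. In particular, 0 ≤ Φ = O(k), and 𝓐 contains O(δ) touching pairs.

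Pairs within 𝓑 survive the activation. An arc J ∈ 𝓑 that touches d_J ≥ 1 arcs of 𝓐 also touches I, so it loses d_J − 1 pairs. Say that J *spans* a gap between consecutive arcs of 𝓐 if it touches arcs of 𝓐 on both sides of the gap. It spans at least d_J − 1 gaps.

Fix a gap, and read 𝓐 and then 𝓑 clockwise. Let J be the first arc that spans the gap, and let A touch J and precede the gap. Every later spanning arc J′ touches some A′ that follows the gap. The pairs (A,J) and (A′,J′) alternate, so cl(J′) is adjacent to the unique contact of A and J. Hence at most Δ arcs span the gap, and Σ(d_J − 1) ≤ Δδ.

The activation therefore increases Φ by at least ν − O(δ). Summing gives Σν = O(k + Σδ) = Õ(k). ∎

## 4 Using Arc Propagation to Implement the Parti-Game Algorithm

We now divide a two-dimensional domain into pieces, in the spirit of [20]. We use straight cuts, as in geometric separator theorems [21], so that the pieces have no holes.

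A *piece* is a rectangle whose coordinates lie in ℤ + ½. Its *inner cells* are the cells contained in its interior. A *port* of the piece is a pair of neighbors (x,y) such that y is an inner cell and x is not. Cells that are inner to no piece are *explicit*. Inner cells of pieces with disjoint interiors are never neighbors.

A piece defines a network with one terminal per port. To see this, add the exterior of the domain as a vertex to the planar graph of neighbors. The boundary of the piece passes through no cell corner. The regions that it meets thus form a connected subgraph, which contains the cell x of every port. Contract this subgraph to a vertex, and delete all other vertices that are not inner cells. Removing a small disk around the contracted vertex leaves the ports as terminals on one circle. The outcome sets are those of the unblocked actions, with each explicit neighbor replaced by the corresponding terminal.

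**Lemma 5** *For every r ≤ n larger than a fixed constant, one can in Õ(n) time cover the domain with Õ(n/r) pieces with disjoint interiors, each with at most r inner cells and Õ(√r) ports. The total number of explicit cells and ports is Õ(n/√r).*

*Proof.* Start with a piece that encloses the domain with margin ½. Consider a piece with p inner cells and longer side w > 6. The squared width of a cell is at most twice its area. By Cauchy–Schwarz, the widths of the inner cells along the longer side sum to at most w√(2p). The middle third of this side contains at least w/6 points of ℤ + ½. A cut at one of them therefore meets at most 9√p inner cells, and sorting finds it.

Each such cut leaves pieces with at most 2/3 of the area, so repeated cutting has depth at most some λ = O(log N). We cut every piece with more than r inner cells or more than λ√r ports. Pieces with w ≤ 6 have O(1) of both and are not cut.

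Let P_j be the number of explicit cells and ports created in the first j levels. On the next level, the pieces with more than r inner cells create O(Σ√p) = O(n/√r) more. At most P_j/(λ√r) other pieces are cut, and each creates O(√r) more. Thus

P_{j+1} ≤ (1 + O(1/λ)) P_j + O(n/√r),

which gives P_λ = O(λn/√r). It follows that O(n/r) pieces are cut per level. ∎

To *dissolve* a piece means to treat all its inner cells as explicit. We dissolve any piece that contains the goal point and preprocess the others by Theorem 1. This takes Õ(r²) time per piece.

The procedure ComputePlan() first marks the goal. Whenever it marks an explicit cell x, it activates all ports (x,y). Whenever a port (x,y) is reported, x learns that y is solvable. An explicit cell is marked once all outcomes of one of its actions are marked or known to be solvable. ComputePlan() records this action and the order of all markings and activations.

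**Theorem 2** *For two-dimensional state spaces with at most Δ = O(1) neighbors per cell, there is a deterministic algorithm with Õ(n^{7/5}) initialization time that processes each observation and each split in Õ(n^{4/5}) worst-case time. Between updates, it determines in Õ(n^{2/5}) time whether a given cell is solvable and, if so, its action in one fixed guaranteed plan. It lists the border cells in Õ(n^{2/5}) time per cell.*

*Proof.* **Planning.** Every cell that ComputePlan() marks, or that lies in the closure of the active ports of its piece, is solvable by induction. At termination, these cells form a closed set that contains the goal. They are therefore exactly the solvable cells. By Theorem 1 and Lemma 5, ComputePlan() takes Õ(n/√r) time.

**Queries.** The answers for explicit cells are recorded. For an inner cell, we replay the activations of its piece in their recorded order, using a fixed deterministic cell-by-cell propagation. This takes O(r) time. We return the action that enabled the cell, if any. Order all solvable cells by the marking or activation that added them, and break ties by the order of the replay. Every outcome of a returned action precedes its cell in this order. The actions thus form a guaranteed plan.

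**Border cells.** Pairs of explicit neighbors are checked at the end of ComputePlan(). Now consider a connected component of the inner cells of a piece.

- If none of its ports is active, it contains no border cell.
- If some but not all are active, it contains one.
- If all are active, it contains one iff the closure of its ports omits one of its cells. We precompute this bit.

ComputePlan() can thus list the pieces that have an inner border cell. Replaying each of them takes O(r) time and yields at least one new border cell.

**Updates.** An update changes the actions or neighbors of O(1) cells. It affects only the O(1) pieces in which these cells are inner before or after the update, and we find these pieces by descending the tree of cuts. Each gains O(1) inner cells and ports. We preprocess the affected pieces again, except that we dissolve a piece once it has been affected more than √r times. Then we call ComputePlan().

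Every remaining piece still has O(r) inner cells and Õ(√r) ports. During n/r updates, O(n/r^{3/2}) pieces are dissolved, and O(n/√r) explicit cells and ports are added. Each of these updates therefore takes Õ(r² + n/√r) time.

We rebuild everything within every n/r updates. A rebuild takes Õ(nr) time, which is Õ(r²) per update. Global rebuilding [22] makes this a worst-case bound: the next structure is built in the background from a frozen copy of the state space and then catches up at twice the update rate. Setting r = Θ(n^{2/5}) gives the stated bounds. ∎

## 5 Lower Bounds

### 5.1 Cost-Minimal Plans in Two Dimensions

The usual reduction from OV sends the bits of a query vector to m separate tests. This requires crossing wires, which a planar state space does not provide. We instead store the vector in the differences between neighboring goal distances. Reading it shrinks these differences and adds a large unknown term to the result. A mirrored second copy cancels this term. A mirrored copy is also used for cancellation in [12].

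We describe the construction as a *program* on a row of registers. An instruction either adds a constant to a register x or performs one of

x ← y, x ← min(x,y), x ← max(x,y),

where y is adjacent to x. A max instruction may be *dormant*, in which case it does nothing until it is *woken*. Initially the first register is 0 and all others are ∞.

**Lemma 6** *Consider a program with w registers and h instructions. Let its constants be multiples of 4 of absolute value at most L, where L ≥ 4 is a power of two. One can construct, in time near-linear in its size, a two-dimensional state space with O(wh log² L) cells, Δ ≤ 16 and N = O((w+h)L log L), with the following property. For every register i and time t, the minimax goal distance of a designated cell equals the value of register i after instruction t plus a known constant. Waking an instruction corresponds to one observation.*

*Proof.* Let g = log₂ L + 4. The domain consists of w columns of square tiles of side L. Every (g+1)-st row of tiles, starting at the bottom, consists of unsplit cells called *sites* (i,t), for t = 0,…,h. The goal is site (1,0). All actions not mentioned below are blocked. All cells will be aligned dyadic squares, so moving between neighbors of sides σ and σ′ costs (σ+σ′)/2.

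Between sites (i,t) and (i,t−1) we lay a path of deterministic actions through the g intervening tiles. Its cost is L plus the sum of the sides of its intermediate cells. An unsplit tile contributes L.

A tile can also contribute L + 2σ, for any power of two σ with 2 ≤ σ ≤ L/2. Quarter the tile, and repeatedly quarter its four central cells until they have side σ. The cells on a vertical line just left of the center have sides that sum to L. The path follows these cells but makes a detour through the two central cells on the right. A side of a tile borders at most four of its cells, and Δ ≤ 16 follows.

Every multiple of 4 in [0,4L] is a sum of at most g such terms 2σ. With Λ = (g+3)L, we can therefore give the path any cost Λ + e, where e is a multiple of 4 and |e| ≤ 2L.

Let χ(i,t) = 1 if instruction t is a copy, min or max into register i, and χ(i,t) = 0 otherwise, including for t = 0. Let α(i,t) be the constant that instruction t adds to register i, or zero. We give the path below site (i,t) the cost

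Λ + α(i,t) + Lχ(i,t) − Lχ(i,t−1).

A site with t ≥ 1 and χ = 0 keeps only its downward action. The target of a copy keeps only its sideways action to the site of y, which costs L. The target of a min keeps both. The target of a max keeps only the downward action and, unless the instruction is dormant, has the site of y as a second outcome. By induction on t, the minimax goal distance of site (i,t) is the value of register i plus tΛ + Lχ(i,t). ∎

The next lemma provides the operation that reads a vector. We call it a *sweep from x₀*.

**Lemma 7** *Let x₀,…,x_D be consecutive registers, and let μ_i and e_i satisfy*

2D + Σ_{j<i} e_j ≤ e_i ≤ μ_i for i = 1,…,D.

*There is a program of O(D) instructions, depending only on μ and e, with the following effect. Suppose that y_i − y_{i−1} = μ_i z_i for some z ∈ {0,1}^D, that x_i = y_i for i ≥ 1, and that |x₀ − y₀| ≤ D. Then the program leaves x₀ unchanged and ends with x_i − x_{i−1} = (μ_i − e_i) z_i for all i.*

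*Proof.* Let R_i = D + Σ_{j<i} e_j. For i = 1,…,D, execute

x_i ← min( max(x_i − R_i, x_{i−1}), x_{i−1} + μ_i − e_i ),

which takes O(1) instructions. Before step i, by induction,

f = y_{i−1} − x_{i−1} = y₀ − x₀ + Σ_{j<i} e_j z_j

lies in [−D, R_i]. Moreover, x_i − R_i − x_{i−1} = μ_i z_i + f − R_i. If z_i = 0, this is at most zero, and x_i becomes x_{i−1}. If z_i = 1, it is at least μ_i − D − R_i ≥ μ_i − e_i, and x_i becomes x_{i−1} + μ_i − e_i. ∎

Reversing the order of the registers, negating all values, and exchanging min and max gives a *sweep from x_D*. It leaves x_D unchanged, tolerates a displacement of x_D by at most D, and requires 2D + Σ_{j>i} e_j ≤ e_i ≤ μ_i.

**Theorem 3** *Assume the OV hypothesis and let ε > 0. Given a two-dimensional state space with n cells and Δ ≤ 16, a fixed cell s, and O(n) observations, no algorithm can output gd(s) after every observation in Õ(n^{2−ε}) total time. The same holds for outputting a cost-minimal action of s. This is true even though there are no splits and all observations are known in advance.*

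*Proof.* Let u₁,…,u_m and z¹,…,z^m be the two sets of vectors. We first build a program that handles one vector z. Its registers, in order, are

a₀,…,a_D, b_D,…,b₀, τ.

Let M = 2mD·3^D and Z = Σ_i D·3^i z_i. For an arbitrary offset o, the input is

a_i = o + M(z₁+…+z_i), b_i = a_i + D, τ = V − mZ + ½, (2)

where V is the initial value of a_D. Both sequences thus start with differences Mz_i. Let u₀ = 0. Round j = 1,…,m has four steps:

1. Sweep a from a₀ with e_i = D·3^i − u_{j,i} + u_{j−1,i}.
2. Sweep b from b₀ with e_i = D·3^i.
3. Set b_D ← min(b_D, a_D).
4. Sweep b from b_D with e_i = D·3^{D+1−i}.

The coefficients μ_i before each sweep are known and do not depend on z. Each decreases by at most 2D·3^D per round, so e_i ≤ μ_i always holds. The lower bounds on e_i hold because D(3^i + 3)/2 ≥ 2D + i for 1 ≤ i ≤ D.

Let p₀ = D and p_j = min(p_{j−1}, ⟨z,u_j⟩). We claim that, after round j, both sequences have differences of the form μ_i z_i, and

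a_D = V − jZ + ⟨z,u_j⟩, b_D = V − jZ + p_j.

This holds for j = 0. Step 1 lowers a_D by Σ e_i z_i = Z − ⟨z,u_j⟩ + ⟨z,u_{j−1}⟩, and Step 2 lowers b_D by Z. The two registers then share the term V − jZ. Step 3 therefore replaces p_{j−1} by p_j, which moves b_D by at most D. Step 4 restores the form of the differences without changing b_D. This proves the claim.

After round m, copy b_D along to b₀ and execute τ ← min(τ,b₀). The two arguments are V − mZ + ½ and V − mZ + p_m. They are never equal, and the second is smaller iff z is orthogonal to some u_j.

It remains to supply the inputs by observations. Let C = (M+1)D + 1, and use the offset o = qC for z^q. All values in (2) then lie in [qC, (q+1)C), so they increase with q. We precede the program with an input stage on twice as many registers:

- Copy 0 into every register. Each input register now has its own adjacent helper register.
- For every q and every input register, add the value (2) for z^q to the helper, execute a dormant max from the helper into the input register, and subtract the value again.
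- Copy the input registers into consecutive positions.

Once the dormant instructions for 1,…,q have been woken, the input is exactly (2) for z^q.

Multiply all constants by 8 and apply Lemma 6. Let s be the site of the last instruction. The program has O(D) registers, O(mD + D²) instructions, and constants of size m²·2^{O(D)}. Thus n = m·poly(D, log m) and N = poly(m)·2^{O(D)}. We wake the instructions in m batches of 2D+3 observations. After batch q, both gd(s) and the unique cost-minimal action of s reveal whether z^q is orthogonal to some u_j. A total time of Õ(n^{2−ε}) would solve OV in time m^{2−ε/2}·poly(D). ∎

### 5.2 Solvability in Three Dimensions

**Theorem 4** *Assume the OV hypothesis and let ε > 0. Given a three-dimensional state space with n cells and O(n) observations and splits, with Δ ≤ 16 throughout, no algorithm can decide after every update whether a fixed cell is solvable in Õ(n^{2−ε}) total time.*

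*Proof.* Take cubes (i,j,h) of side 2, for 0 ≤ i ≤ D+1, 1 ≤ j ≤ m and 0 ≤ h ≤ 3. The goal is (0,1,0). All actions not mentioned below are blocked. The cells with i = 0 or h = 0 keep their actions toward one another and are thus solvable. For 1 ≤ i ≤ D:

- Cell (i,j,1) is a *switch*, with all actions blocked.
- Cell (i,j,2) keeps its actions toward (i,j±1,2) and toward the switch below it.
- Cell (i,j,3) keeps its action toward (i−1,j,3), with the additional outcome (i,j,2) if u_{j,i} = 1.

The cells (D+1,j,3) keep their actions within layer 3.

To test z^q, split the switch (i,q,1) for every i with z^q_i = 0. Block the new actions of its former neighbors, except those of (i,q,2). The halves are solvable through layer 0. Hence (i,j,2) is solvable iff z^q_i = 0, and (D,j,3) is solvable iff ⟨z^q,u_j⟩ = 0. Cell (D+1,1,3) is solvable iff this holds for some j. Afterwards, block all actions of the halves. The construction has Θ(mD) cells and O(mD) updates, so the claim follows as in Theorem 3. ∎

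Search from scratch handles the sequences of Theorems 3 and 4 in Õ(n²) time, so both bounds are tight up to subpolynomial factors.

The lower bounds concern arbitrary sequences of updates. We do not show that an agent generates these sequences in some terrain, and they do not conflict with the average speedups measured in [1]. Theorem 3 uses the geometric costs of [1], at a resolution that is polynomial in n when D = O(log m). It does not cover the unit costs of [2] or approximately cost-minimal plans, and both cases remain open. Theorem 2 bounds planning time but not travel cost, and we have not evaluated it experimentally.
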